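# On the Price of Regrouping Invariance in Universal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One argument for the universal prior is that pooling outcomes by a simple map changes it by only a constant factor. I determine how far this invariance can be improved if a single constant $C$ must serve for all alphabet sizes and all ways of pooling two symbols and renaming the result. The best constant is $2$, unless the mass of the prior vanishes as the alphabet grows, and a family of universal semimeasures attains it. For every $C\ge2$, the best factor with which a $C$-invariant family can dominate Solomonoff's prior on $d$ symbols is, within a factor polynomial in $d$,
$$\frac{\kappa(C)^d}{d!},\qquad \kappa(C)=\frac{(C-1)(C^2-C-1)}{C\,(C^2-2)}.$$
Optimal invariance therefore costs two bits per alphabet symbol on top of the cost of symmetry. Invariance also dictates beliefs. Every $C$-invariant family of probability measures confirms universal hypotheses, and for large $d$ it is nearly certain that at least a fraction $1/C-o(1)$ of the symbols never occur. For $C=2$ it expects at most $2+\sqrt{2n}$ different symbols in $n$ observations. For prior densities no uniform constant exists: the best factor on $d\ge6$ symbols is $d/2$, as an infimum.

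**Contents.** 1 Introduction · 2 Regrouping and Its Distortion · 3 The Price of Invariance · 4 What an Invariant Prior Must Believe · 5 Arbitrary Groupings · 6 Discussion · References · A Proofs

**Keywords.** Sequence prediction, Solomonoff prior, regrouping invariance, symmetry, lower bounds, confirmation theory, Occam's razor, Catalan numbers.

## 1 Introduction

> *"Plurality is never to be posited without necessity."*
> — William of Ockham

Two ornithologists watch the same ravens. One distinguishes a hundred colors. The other distinguishes ninety-nine, because she counts grey and silver as the same. Both derive their priors from the same principle. How closely can they agree on the questions that both can ask? What does agreement cost them in learning speed? Can they agree and still both rule out, a priori, that all ravens are black?

Exact agreement is impossible for probability measures that treat colors symmetrically, since the first raven would be black with probability $1/100$ and also $1/99$. Walley [Wal96] made exact agreement a principle and met it by using sets of priors; see also [CMQ09]. Hutter [Hut07, Sec. 4] kept a single prior and relaxed the principle. He showed that the universal prior $2^{-K(\theta)}$ is invariant within a multiplicative constant under regroupings of complexity $O(1)$, whereas symmetric Dirichlet priors are not invariant. As a separate advantage, the universal prior can confirm universal hypotheses. Invariance and confirmation are both listed in [Hut09, Sec. 4] as subjects for further study.

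This leaves open how small the constant can be, and whether it can be independent of the alphabet and of the colors being pooled. I know of no earlier result that determines such a constant or its cost. Priors that confirm universal hypotheses, or favor small subalphabets, are well known [Hin66, Zab96, FS99]. Here these features turn out to be *consequences* of invariance.

Section 2 defines the distortion of a family of priors and shows that it is unbounded for the usual universal prior. Section 3 contains the main result, the matching bounds (7) and (8) on the price of invariance. Section 4 derives confirmation of universal hypotheses (15), a literal form of Occam's razor (17), and a square-root law for the number of observed colors (18). Each comes with an example showing how tight it is. Section 5 treats pooling many colors at once, and Section 6 discusses limitations. The longer proofs are in Appendix A. None of the lower bounds assumes that the competing prior is computable or exchangeable.

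## 2 Regrouping and Its Distortion

I treat priors on i.i.d. classes and general sequence predictors together. After fixing notation, I show that Solomonoff's prior is far from uniformly invariant and that no constant below 2 can be hoped for.

**Notation.** Let $[d]=\{1,\dots,d\}$ be a set of colors. There are two settings.

- *Priors.* $\Omega_d$ is the simplex of probability vectors $\theta$ on $[d]$. A map $g:[d]\to[k]$ acts by $(g\theta)_j=\sum_{i:g(i)=j}\theta_i$.
- *Sequences.* $\Omega_d$ is the set of finite and infinite sequences over $[d]$, and $g$ acts letter by letter. A semimeasure $\xi$ is a measure of mass at most 1 on $\Omega_d$, and $\xi(x)$ is the measure of the sequences starting with $x$.

I write $gw$ for the image of a measure $w$ under $g$. Inequalities between measures are meant for all measurable sets. A *grouping* is a surjection $[d]\to[k]$ with $d>k\ge2$. A *merge* is a grouping with $k=d-1$: it pools two colors and may rename the colors.

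**Rules.** A *rule* is a family $w=(w_d)_{d\ge1}$ of measures of mass at most 1 on the spaces $\Omega_d$. It is *proper* if each $w_d$ is a probability measure, concentrated on infinite sequences in the second setting. Let $\bar w_d$ be the average of $w_d$ over all permutations of the colors. The rule is *symmetric* if $\bar w_d=w_d$ for all $d$.

**Distortion.** The *distortion* $\Gamma_w(d,k)\in[1,\infty]$ is the least $\Gamma$ such that
$$\Gamma^{-1}w_k\;\le\;g\,w_d\;\le\;\Gamma\,w_k\qquad\text{for all groupings }g:[d]\to[k].\tag{1}$$
A rule is *$C$-invariant* if $\Gamma_w(d,d-1)\le C$ for all $d\ge3$. Every grouping is a composition of merges, so this implies $\Gamma_w(d,k)\le C^{d-k}$. For a symmetric rule it suffices to check the map that pools the last two colors. In that case $C$-invariance is the invariance of [Hut07] for one simple map, with a constant independent of $d$.

A prior rule $w$ induces the sequence rule $\xi_d(x)=\int\prod_i\theta_{x_i}\,w_d(d\theta)$. This commutes with groupings and preserves inequalities, so $\Gamma_\xi\le\Gamma_w$. Lower bounds on the distortion of sequence rules therefore apply to priors too.

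**The universal rule.** Let $u_d$ denote the universal prior in either setting [Sol64, LV08, Hut07]. For priors, it puts weight $2^{-K(\theta)}$ on each computable $\theta$, where $K$ is prefix complexity. For sequences, it is the output distribution $M_d$ of a fixed universal monotone machine that is given $d$ and prints letters from $[d]$. Below, $c$ denotes positive constants depending only on the reference machine, and $c_C$ may also depend on $C$.

**Test events.** For each map $h:[t]\to[d]$ I define an event $E_h\subseteq\Omega_d$. For sequences, $E_h$ says that the sequence starts with $h(1)\dots h(t)$. For priors, $E_h=\{h\theta^{(t)}\}$, where $\theta^{(t)}_i=2^{i-1}/(2^t-1)$ for $i\in[t]$. In both settings:
$$\begin{aligned}
&a)\ \text{for fixed $t$ and $d$, the events $E_h$ are pairwise disjoint;}\\
&b)\ E_h\subseteq g^{-1}(E_{g\circ h});\\
&c)\ \text{equality holds in $b)$ if $g$ merges two colors outside the range of $h$.}
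\end{aligned}\tag{2}$$
For sequences this is immediate. For priors, $a)$ is uniqueness of binary expansions, and $c)$ holds because two nonnegative coordinates with sum zero both vanish.

Let $\iota:[t]\to[d]$ be the inclusion, with $t=d$ or $t=d-1$. The string or parameter defining $E_\iota$ is computable from $d$, and $K(d)\le2\log_2d+O(1)$. Hence
$$u_d(E_\iota)\;\ge\;c\,d^{-2}.\tag{3}$$
This is the only property of $u$ that the lower bounds use, so coding conventions do not matter.

**The universal rule is not uniformly invariant.** There are at least $k^{d-k}$ groupings $g:[d]\to[k]$. By (2a), one of them has $u_k(E_g)\le k^{k-d}$. By (2b) and (3), all of them have $gu_d(E_g)\ge cd^{-2}$. Thus
$$\Gamma_u(d,k)\;\ge\;c\,k^{d-k}/d^2.\tag{4}$$
The same argument applied to the $\binom d2(d-1)!$ merges shows that $\Gamma_u(d,d-1)\to\infty$. The restriction to simple maps in [Hut07] is therefore needed, and any improvement has to change the prior.

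**No constant below two.** Let $\xi$ be a $C$-invariant sequence rule and let $s_d=\sum_{a\in[d]}\xi_d(a)$. Some color $j$ has $\xi_{d-1}(j)\le s_{d-1}/(d-1)$. Some pair of colors has $\xi_d(a)+\xi_d(b)\ge2s_d/d$. Merging $a$ and $b$ into $j$ gives $s_d/d\le\frac C2\,s_{d-1}/(d-1)$, so
$$s_d\;\le\;\tfrac d2\,(C/2)^{d-2}.\tag{5}$$
For $C<2$, the probability of observing anything at all decays exponentially in $d$. In particular, no proper rule is $C$-invariant with $C<2$. From now on, $C$-invariance is considered only for $C\ge2$.

## 3 The Price of Invariance

If $w_d\ge\gamma u_d$, then $w_d$ inherits the total prediction bounds of [Hut07], with $\ln\gamma^{-1}$ added to the complexity term. I now determine the best $\gamma$ that is compatible with $C$-invariance.

**Main result.** *Let $C\ge2$ and*
$$\kappa=\kappa(C):=\frac{(C-1)(C^2-C-1)}{C\,(C^2-2)}.\tag{6}$$
*In either setting, for every rule $v$ there is a symmetric $C$-invariant rule $w$, proper if $v$ is, such that*
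$$w_d\;\ge\;\tfrac12\,\kappa^d\,\bar v_d\;\ge\;\frac{\kappa^d}{2\,d!}\,v_d\qquad\text{for all }d.\tag{7}$$
*Conversely, for every $C$-invariant rule $w$ and every $d\ge3$,*
$$w_d\ge\gamma\,u_d\quad\text{implies}\quad\gamma\;\le\;c_C\,d^5\,\frac{\kappa^d}{d!}.\tag{8}$$

Taking $v=u$, the optimal price in bits is
$$\log_2d!\;+\;d\log_2\frac1{\kappa(C)}\;\pm\;O(\log d).$$
The first term is the price of symmetry alone. Indeed $\bar u_d\ge u_d/d!$, while a symmetric rule gives $E_{\rm id}$ mass at most $1/d!$. The second term is the additional price of pooling. We have $\kappa(2)=\frac14$, $\kappa(3)=\frac{10}{21}$, and $\kappa(C)=1-\frac2C+O(C^{-2})$.

The next three paragraphs prove (7).

**Shades.** Suppose that each color consists of an unknown number of shades, possibly zero. The idea is to apply $v$ to the shades and report only the colors.

For $\mathbf n=(n_1,\dots,n_d)\in\mathbb N_0^d$ with sum $t\ge1$, let $V_{\mathbf n}=h\bar v_t$, where $h:[t]\to[d]$ is any map with $|h^{-1}(i)|=n_i$ for all $i$. Since $\bar v_t$ is symmetric, the choice of $h$ is irrelevant. Let $V_{\mathbf 0}=0$. Then $gV_{\mathbf n}=V_{g\mathbf n}$, where $g\mathbf n$ adds the counts within each group.

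For a probability distribution $\rho$ on $\mathbb N_0$, define
$$Q_d^\rho\;:=\;\sum_{\mathbf n\in\mathbb N_0^d}\rho(n_1)\cdots\rho(n_d)\,V_{\mathbf n}.\tag{9}$$
This measure is symmetric. Its mass is at most $1-\rho(0)^d$, with equality for proper $v$. The term $\mathbf n=(1,\dots,1)$ shows that $Q_d^\rho\ge\rho(1)^d\bar v_d$. If $g$ has groups of sizes $d_1,\dots,d_k$, then
$$g\,Q_d^\rho\;=\;\sum_{\mathbf n\in\mathbb N_0^k}\rho^{*d_1}(n_1)\cdots\rho^{*d_k}(n_k)\,V_{\mathbf n},\tag{10}$$
where $*$ denotes convolution. Hence $Q^\rho$ is $C$-invariant whenever $\rho/C\le\rho*\rho\le C\rho$. It remains to make $\rho(1)$ large under this constraint.

Building random partitions from independent counts is Kolchin's model [Pit06, Sec. 1.5]. The role of the constant 2 in comparing $\rho*\rho$ with $\rho$ is familiar from heavy-tailed distributions [FK07].

**Catalan weights.** Put $A=C^2-2$ and define
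$$b_0=b_1=1,\qquad A\,b_n=\sum_{i=1}^{n-1}b_ib_{n-i}\quad(n\ge2).\tag{11}$$
For $n\ge1$ this gives $b_n=\mathrm{Cat}_{n-1}/A^{n-1}$, where $\mathrm{Cat}_m=\frac1{m+1}\binom{2m}m$. Therefore
$$\sum_{n\ge1}b_nz^n=\tfrac A2\Big(1-\sqrt{1-4z/A}\Big)\qquad\text{for }0\le z\le A/4.$$
Choose $z=(C-1)-(C-1)^2/A=C\kappa>0$. Then $1-4z/A=(1-2(C-1)/A)^2$. Since $C\ge2$, we have $2(C-1)\le A$, so the series equals $C-1$. Consequently
$$\rho(n):=b_nz^n/C$$
is a probability distribution with $\rho(0)=1/C$ and $\rho(1)=\kappa$. For $n\ge2$, recursion (11) gives $\sum_{i=0}^nb_ib_{n-i}=(A+2)b_n=C^2b_n$. Thus
$$\frac{(\rho*\rho)(n)}{\rho(n)}=\begin{cases}1/C&n=0,\\2/C&n=1,\\C&n\ge2,\end{cases}\tag{12}$$
and $Q^\rho$ is $C$-invariant. For $C=2$, the generating function of $\rho$ is $1-\frac12\sqrt{1-x}$.

**Normalization.** Let $H_d$ be uniform on the $d$ vertices of the simplex, or on the $d$ constant infinite sequences. Set
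$$w_d:=\tfrac12Q_d^\rho+\tfrac12(1+C^{-d})H_d.$$
This has mass at most 1 and is proper if $v$ is. For a merge $g$, the ratio of $gH_d$ to $H_{d-1}$ takes the values $\frac{d-1}d$ and $\frac{2(d-1)}d$. For $d\ge3$, the ratio $(1+C^{-d})/(1+C^{1-d})$ lies in $[\frac45,1]$. So the ratio for the second summand lies in $[\frac8{15},2]$. Both summands are $C$-invariant, hence so is $w$. This proves (7). ∎

**An optimally invariant universal semimeasure.** Take $v_d=M_d$ and $C=2$. All coefficients above are nonnegative and computable, so $w_d$ is lower semicomputable, uniformly in $d$. It dominates $M_d$, and $\sum_aw_d(a)\ge\frac12$. Hence *there is a family of universal semimeasures, with mass bounded away from zero, that is exactly symmetric and changes by at most a factor 2 whenever two colors are pooled.* By (5), the factor 2 cannot be lowered.

**Why the price cannot be lowered.** In Appendix A I prove that every $C$-invariant rule satisfies
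$$w_{t+1}(E_\iota)\;\le\;c_C\,t^{3/2}\,\frac{\kappa^t}{t!}\qquad\text{for }t\ge2\text{ and }\iota:[t]\to[t+1].\tag{13}$$
Together with (3), this gives (8).

The argument uses both halves of (1). The left inequality carries the mass of $E_\iota$ to all larger alphabets. The right inequality carries it back down along every possible order of merging. Counting these contributions yields recursion (11) again, and the total mass on each alphabet cannot exceed 1.

For sequences, (13) describes an actual loss. Every $C$-invariant predictor pays the full price, within $O(\log d)$ bits, as log-loss on the string $1\,2\dots(d-1)$.

## 4 What an Invariant Prior Must Believe

In [Hut07], Occam's razor motivates a prior, and invariance and confirmation follow. I now start from invariance and derive the other two. The lower bounds are stated for sequence rules $\xi$, so they also cover priors. Let $S$ be the number of colors that ever occur. Under a prior rule, $S$ is almost surely the number of positive coordinates of $\theta$.

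**A counting inequality.** For every rule and all $1\le s<k<d$,
$$\xi_k[S\ge s]\;\le\;\Gamma_\xi(d,k)\,\binom ks\Big/\binom ds.\tag{14}$$
Proof: For a set $T$ of colors, let $B_T$ be the event that all colors of $T$ occur, and do so before any other color occurs. The events $B_T$ with $|T|=s$ partition $\{S\ge s\}$.

Fix $T\subset[k]$ of size $s$. For each $T'\subset[d]$ of size $s$, choose a grouping $g$ that maps $T'$ onto $T$ and the complement onto the complement. Then $g^{-1}(B_T)=B_{T'}$, so $\xi_k(B_T)\le\Gamma_\xi(d,k)\,\xi_d(B_{T'})$. Averaging over $T'$ and summing over $T$ gives (14). ∎

**Invariance forces confirmation.** Let color 1 be black. The hypothesis that all ravens are black has prior probability $\xi_2(1^\infty)$. *If $\xi$ is proper, all its distortions are finite, and $\xi_2(1^\infty)=0$, then for all $d>k\ge2$,*
$$\Gamma_\xi(d,k)\;\ge\;\frac1k\binom d{k-1},\qquad\text{in particular}\quad\Gamma_\xi(d,d-1)\;\ge\;\frac d2.\tag{15}$$
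Proof: Let $k\ge3$ and $j\in[k]$. Send $j$ to 2 and all other colors to 1. This shows that the $\xi_k$-probability that $j$ never occurs is at most $\Gamma_\xi(k,2)\,\xi_2(1^\infty)=0$. Hence $\xi_k[S\ge k-1]=1$, which also holds trivially for $k=2$. Apply (14) with $s=k-1$. ∎

So if a proper rule with finite distortions beats $d/2$ for even one $d$, then $\xi_2(1^\infty)>0$. The posterior $\xi_2(1^\infty)/\xi_2(1^n)$ then tends to 1. In particular, *every proper $C$-invariant rule confirms that all ravens are black.*

**The best that densities can do.** Priors with densities give the boundary of the simplex probability zero, so (14) gives the bounds (15) for them. The threshold $d/2$ is sharp. *For every $\varepsilon>0$ there is a proper symmetric prior rule, with positive continuous densities on the open simplices and all distortions finite, such that*
$$\Gamma_w(d,d-1)\;\le\;(1+\varepsilon)\,\frac d2\qquad\text{for all }d\ge6\tag{16}$$
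(proof in Appendix A).

Thus suitable densities are, like the universal prior, invariant within a constant under each fixed grouping. What no family of densities can achieve is a constant independent of the alphabet.

**Invariance forces Occam's razor.** Let $p=1-1/C$ and $\mathrm{bin}(s;d)=\binom dsp^s(1-p)^{d-s}$. *Every $C$-invariant rule satisfies*
$$\xi_d[S\ge s]\;\le\;c_C\sqrt d\;\mathrm{bin}(s;d)\qquad\text{for all integers }pd<s<d.\tag{17}$$
Proof: Let $D=\lceil s/p\rceil$, so that $d<D\le2d$. By (14),
$$\xi_d[S\ge s]\;\le\;C^{D-d}\binom ds\Big/\binom Ds\;=\;\frac{\mathrm{bin}(s;d)}{\mathrm{bin}(s;D)}.$$
Since $|s-Dp|<1$, Stirling's formula gives $\mathrm{bin}(s;D)\ge1/(c_C\sqrt d)$. ∎

For fixed $\varepsilon>0$, the probability that more than $(1-1/C+\varepsilon)d$ colors ever occur is therefore exponentially small in $d$. An optimally invariant observer with a large vocabulary must be nearly certain that about half of her color words, or more, name nothing.

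The bound is tight within a factor $O(\sqrt d)$. In Section 3, take a proper $v$ under which all colors occur almost surely. Under $Q^\rho_d$, color $i$ occurs exactly when $n_i>0$, which has probability $p$. Hence $w_d[S=s]\ge\frac12\mathrm{bin}(s;d)$ for $s\ge1$.

**A square-root law.** At the optimal constant, invariance also limits how quickly new colors may appear. Let $N$ be the number of different colors among the first $n$ observations, and let $\mathbf E$ denote expectation under $\xi_d$. *For every proper rule, all $d\ge3$, and all $n\ge1$,*
$$\mathbf E\left[\frac{(N-1)(N-2)}{2(n-N+1)}\right]\;\le\;1+\Big(\frac{\Gamma_\xi(d,d-1)}2-1\Big)d\tag{18}$$
(proof in Appendix A). For a 2-invariant rule this gives $\mathbf E[(N-1)(N-2)]\le2n$. By Jensen's inequality,
$$\mathbf E[N]\;\le\;2+\sqrt{2n},$$
however large the alphabet is.

The order $\sqrt n$ is attained. In Section 3, take $C=2$ and let $v_t$ be the point mass on the periodic sequence $12\dots t\,12\dots t\dots$ Let $n\ge36$ and $d=\lfloor\sqrt n/2\rfloor$. If $t'$ is a sum of $d-1$ independent $\rho$-variables, the generating function of $\rho$ shows that $1-e^{-t'/n}$ has mean at most $d/(2\sqrt n)\le\frac14$. By Markov's inequality, $t'<n$ with probability at least $\frac12$. Color $i$ is seen by time $n$ if $n_i=1$ and the other counts sum to less than $n$. Hence $\mathbf E[N]\ge\frac12\cdot d\cdot\frac14\cdot\frac12=d/16$.

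## 5 Arbitrary Groupings

For pooling $d$ colors into $k$ groups, $C$-invariance guarantees only the distortion $C^{d-k}$. The universal rule is also exponentially distorted, by (4). I show that for fixed $k$ the optimal order is polynomial in $d$.

**The optimal order.** *In either setting, for every rule $v$ there is a symmetric rule $w$, proper if $v$ is, such that*
$$w_d\;\ge\;\frac{(2d)^{-d}}{e-1}\,\bar v_d\qquad\text{and}\qquad\Gamma_w(d,k)\;\le\;e\,(d/k)^{k-1}\quad\text{for all }d>k\ge2\tag{19}$$
(proof in Appendix A). For $v_d=M_d$, the construction again gives universal semimeasures. The rule is also $e^2$-invariant.

Conversely, (14) shows that every sequence rule has
$$\Gamma_\xi(d,k)\;\ge\;\xi_k[S\ge k-1]\cdot\frac1k\binom d{k-1}.$$
The first factor is positive for any universal semimeasure. Hence, *for fixed $k$, the optimal distortion of a family of universal semimeasures is $\Theta(d^{k-1})$.* For a division into two classes, such as dark and light, the distortion falls from at least $c\,2^d/d^2$ to at most $ed/2$. No proper rule does better than $d/2$.

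**Origin of the construction.** I use (9) with the discrete stable distributions of [SH79], scaled by $1/d$. This is analogous to the Dirichlet prior with parameters $1/d$ recommended in [BBS15]. The heavy tail of the stable distribution keeps the distortion finite for groups of unequal size.

## 6 Discussion

**Critique and problems.** Bounds (7) and (8) differ by a polynomial factor, which I have not tried to optimize. They concern the worst case over environments, and particular environments may cost much less. The optimum for densities is determined only for $d\ge6$. The rule in (19) has a weaker dominance guarantee than the rule in (7), and I do not know the best trade-off when all groupings are constrained at once. Finally, the results concern pooling of outcomes. They do not address nonlinear reparametrizations.

**Summary.** The possibilities (+) and limits (−) are as follows.

- (+) Universal semimeasures can be symmetric and 2-invariant on all alphabets at once.
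- (+) They can alternatively have distortion $O(d^{k-1})$ under all groupings into $k$ classes, which is the optimal order.
- (+) Every proper $C$-invariant rule confirms that all ravens are black.
- (−) No constant below 2 is possible unless the mass vanishes.
- (−) Invariance costs $\log_2(1/\kappa(C))$ bits per color beyond symmetry.
- (−) Densities cannot beat the factor $d/2$.
- (−) A proper $C$-invariant rule must expect a constant fraction of a large alphabet to be absent, and for $C=2$ it expects only $O(\sqrt n)$ colors in $n$ observations.

**Conclusion.** The unspecified constant for pooling two outcomes can be replaced by the number 2, uniformly over all alphabets. The exact leading cost is that of symmetry plus two bits per color. Once invariance is demanded uniformly, confirmation of universal hypotheses and a preference for few kinds of things need no separate justification, since both follow from it.

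## References

[BBS15] J. O. Berger, J. M. Bernardo, and D. Sun. Overall objective priors. *Bayesian Analysis*, 10:189–221, 2015.

[BP07] N. Berestycki and J. Pitman. Gibbs distributions for random partitions generated by a fragmentation process. *Journal of Statistical Physics*, 127:381–418, 2007.

[CMQ09] G. de Cooman, E. Miranda, and E. Quaeghebeur. Representation insensitivity in immediate prediction under exchangeability. *International Journal of Approximate Reasoning*, 50:204–216, 2009.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition, 1971.

[FK07] S. Foss and D. Korshunov. Lower limits and equivalences for convolution tails. *Annals of Probability*, 35:366–383, 2007.

[FS99] N. Friedman and Y. Singer. Efficient Bayesian parameter estimation in large discrete domains. In *Advances in Neural Information Processing Systems 11*, 1999.

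[Hin66] J. Hintikka. A two-dimensional continuum of inductive methods. In *Aspects of Inductive Logic*. North-Holland, 1966.

[Hut07] M. Hutter. On universal prediction and Bayesian confirmation. *Theoretical Computer Science*, 384:33–48, 2007. arXiv:0709.1516.

[Hut09] M. Hutter. Open problems in universal induction & intelligence. *Algorithms*, 2:879–906, 2009. arXiv:0907.0746.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

[Pit06] J. Pitman. *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875. Springer, 2006.

[SH79] F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. *Annals of Probability*, 7:893–899, 1979.

[Sol64] R. J. Solomonoff. A formal theory of inductive inference, Parts 1 and 2. *Information and Control*, 7:1–22 and 224–254, 1964.

[Wal96] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58:3–57, 1996.

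## A Proofs of (13), (16), (18), and (19)

**Proof of lower bound (13).** Fix $t\ge2$, and let $A$, $b_n$, $z$, and $\rho$ be as in Section 3. For $d\ge2$ and $h:[t]\to[d]$, put
$$f_d(h):=C^d\,w_d(E_h),\qquad\beta:=C^{-4}f_{t+1}(\iota).$$
A map into $[d]$ is also regarded as a map into $[d+1]$.

*Step 1: Injective maps.* Let $d\ge t+2$, and let $h:[t]\to[d]$ and $h'\colon[t]\to[d-1]$ be injective. There is a merge $g$ with $g\circ h=h'$ that maps the $d-t$ colors unused by $h$ onto the $d-1-t$ colors unused by $h'$. By (2c) and the left inequality in (1),
$$w_d(E_h)=gw_d(E_{h'})\ge w_{d-1}(E_{h'})/C.$$
That is, $f_d(h)\ge f_{d-1}(h')$. By induction, $f_d(h)\ge f_{t+1}(\iota)$ for all injective $h$ and all $d\ge t+2$.

Next apply (2b) and the right inequality in (1) to a merge $[d+1]\to[d]$ that fixes $[d]$. This gives $f_d(h)\ge C^{-2}f_{d+1}(h)$, which covers $d=t+1$ and $d=t$. Hence $f_d(h)\ge\beta$ for every injective $h$ and every $d\ge t$.

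*Step 2: All maps.* For a partition $\pi$ of $[t]$, let $F(\pi)\in[0,\infty)$ be the infimum of $f_d(h)$ over all $d\ge2$ and all $h:[t]\to[d]$ whose nonempty fibers are the blocks of $\pi$. I claim that
$$F(\pi)\;\ge\;\beta\prod_{B\in\pi}|B|!\;b_{|B|}.\tag{20}$$
For the partition into singletons this is Step 1. I proceed by downward induction on the number of blocks.

Fix a block $B\in\pi$ of size $s\ge2$. Take any $d$ and $h$ admitted in the infimum, and let $j$ be the color of $B$. Let $g:[d+1]\to[d]$ send $d+1$ to $j$ and fix the other colors. For $T\subseteq B$, obtain $h_T:[t]\to[d+1]$ from $h$ by recoloring $T$ with $d+1$. These maps are distinct and satisfy $g\circ h_T=h$. By (2a), (2b), and (1),
$$\sum_{T\subseteq B}w_{d+1}(E_{h_T})\;\le\;gw_{d+1}(E_h)\;\le\;C\,w_d(E_h).$$
For $T=\emptyset$ and $T=B$, the map $h_T$ has partition $\pi$. Otherwise it has the partition $\pi_T$ in which $B$ is split into $T$ and $B\setminus T$. Multiplying by $C^{d+1}$ gives
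$$C^2f_d(h)\;\ge\;2F(\pi)+\sum_{\emptyset\ne T\subsetneq B}F(\pi_T).$$
Taking the infimum over $d$ and $h$ yields $A\,F(\pi)\ge\sum_TF(\pi_T)$. Now insert the induction hypothesis. By (11), the factors belonging to the split block sum to
$$\sum_{i=1}^{s-1}\binom si\,i!\,b_i\,(s-i)!\,b_{s-i}\;=\;A\,s!\,b_s.$$
This proves (20).

*Step 3: Total mass.* Fix any $d\ge2$. There are $t!/\prod_in_i!$ maps $h:[t]\to[d]$ with fiber sizes $n_1,\dots,n_d$. By (2a) and (20),
$$1\;\ge\;\sum_hw_d(E_h)\;\ge\;\beta\,C^{-d}\,t!\sum_{n_1+\dots+n_d=t}\ \prod_{i=1}^db_{n_i}\;=\;\beta\,t!\,z^{-t}\rho^{*d}(t).$$
Since $w_{t+1}(E_\iota)=C^{3-t}\beta$ and $z=C\kappa$, we obtain
$$w_{t+1}(E_\iota)\;\le\;\frac{C^3\,\kappa^t}{t!\;\rho^{*d}(t)}\qquad\text{for every }d\ge2.$$

*Step 4: Choice of $d$.* If $C=2$, take $d=2$. By (12) and Stirling's formula, $\rho^{*2}(t)=2\,\mathrm{Cat}_{t-1}4^{-t}$ is of order $t^{-3/2}$.

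If $C>2$, then $z<A/4$, so $\rho$ has exponential tails. It has mean $m>0$ and finite variance $\tau^2>0$, and it charges both 0 and 1. The local limit theorem for lattice distributions [Fel71, Sec. XV.5] then states that
$$\sup_t\Big|\sqrt{2\pi d\tau^2}\;\rho^{*d}(t)-e^{-(t-dm)^2/(2d\tau^2)}\Big|\;\to\;0\qquad(d\to\infty).$$
For $d=\lceil t/m\rceil$ and large $t$, this makes $\rho^{*d}(t)$ of order $t^{-1/2}$. The finitely many remaining $t$ are absorbed into $c_C$, because $\rho^{*2}(t)>0$. In both cases (13) follows. ∎

**Proof of density bound (16).** For $\delta>0$, let $\sigma(r)=\frac\delta2(1+\delta r)^{-3/2}$ on $r\ge0$. This is a probability density with $|(\ln\sigma)'|\le\frac32\delta$. The antiderivative $\int(a^2-x^2)^{-3/2}dx=x/(a^2\sqrt{a^2-x^2})$ gives
$$(\sigma*\sigma)(r)=\frac{2\delta r(1+\delta r)}{(2+\delta r)^2}\,\sigma(r)\;\le\;2\sigma(r).$$

Parametrize the open simplex by $\theta_i\propto e^{y_i}$, with $y\in\mathbb R^d$ taken modulo common shifts. Use the Lebesgue measure obtained by fixing one coordinate at zero; it does not depend on which coordinate is fixed. Let $w_d$ have density
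$$W_d(y)=\frac1{d!}\prod_{i=1}^{d-1}\sigma(r_i),$$
where $r_1,\dots,r_{d-1}$ are the gaps between the sorted coordinates of $y$. For each of the $d!$ orderings, the gaps are coordinates with unit Jacobian. So $W_d$ is a symmetric, positive, continuous probability density. Sorting does not increase $\ell_1$-distances, so moving $y$ by $\eta$ in $\ell_1$ changes the gaps by at most $2\eta$ in $\ell_1$, and $\ln W_d$ by at most $3\delta\eta$.

By symmetry it suffices to merge colors 1 and 2. Fix $y_d=0$. The merged point is $y'=(m,y_3,\dots,y_d)$ with $m=\ln(e^{y_1}+e^{y_2})$. The map $(y_1,y_2)\mapsto(m,y_1-y_2)$ has Jacobian of absolute value 1. With $r=|y_1-y_2|$ and $a(r)=\ln(1+e^{-r})\le\ln2$, the image density at $y'$ is
$$2\int_0^\infty W_d\big(m-a(r),\,m-r-a(r),\,y_3,\dots,y_d\big)\,dr.$$
Dropping the two shifts $a(r)$ changes this by a factor between $2^{-6\delta}$ and $2^{6\delta}$.

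Without the shifts, the integral inserts one additional point into $y'$, anywhere below $m$. Positions below all points of $y'$ contribute a factor $\int\sigma=1$. Positions inside a gap of length $r'$ replace $\sigma(r')$ by $(\sigma*\sigma)(r')$. The unshifted expression therefore equals
$$\frac2d\,W_{d-1}(y')\Big(1+\sum_{\text{gaps }r'\text{ of }y'\text{ below }m}\frac{(\sigma*\sigma)(r')}{\sigma(r')}\Big).$$
There are at most $d-2$ such gaps, so the bracket lies in $[1,2d-3]$. Hence
$$\Gamma_w(d,d-1)\;\le\;2^{6\delta}\max\{d/2,\;4-6/d\}\qquad(d\ge3).$$
For $d\ge6$ the maximum is $d/2$. Choose $\delta$ with $2^{6\delta}\le1+\varepsilon$. ∎

**Proof of square-root law (18).** For a string $x$ of length $n$ with color counts $n_a$ and $N$ different colors, define
$$\phi_a(x)=\frac{\max\{n_a-1,0\}}{n-N}\quad\text{if }N<n,\qquad\phi_a(x)=\frac{n_a}n\quad\text{if }N=n.$$
These weights sum to 1 over $a$. The first case is the linear selection rule of [BP07].

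Some color $j\in[d-1]$ has $\xi_{d-1}$-expected weight at most $1/(d-1)$. For each pair $\{a,b\}\subset[d]$, choose a merge $g_{ab}$ sending both colors to $j$. Write $\Gamma=\Gamma_\xi(d,d-1)$. By (1), $\mathbf E[\phi_j(g_{ab}x)]\le\Gamma/(d-1)$, so
$$\mathbf E\Big[\sum_{\{a,b\}}\phi_j(g_{ab}x)\Big]\;\le\;\frac{\Gamma d}2.$$

I now evaluate the sum for a fixed $x\in[d]^n$. Pairs of two unseen colors contribute 0. A pair with $a$ seen and $b$ unseen contributes $\phi_a(x)$, so these pairs contribute $d-N$ in total. A pair of two seen colors contributes $(n_a+n_b-1)/(n-N+1)$. These last terms sum to
$$\frac{(N-1)n-\binom N2}{n-N+1}\;=\;N-1+\frac{(N-1)(N-2)}{2(n-N+1)}.$$
The whole sum is thus $d-1+\frac{(N-1)(N-2)}{2(n-N+1)}$, and (18) follows. ∎

**Proof of grouping bound (19).** For $a>0$, define the Poisson mixture
$$\rho_a(n)=\int_0^\infty\frac{e^{-\lambda}\lambda^n}{n!}\cdot\frac a{2\sqrt\pi}\,\lambda^{-3/2}e^{-a^2/(4\lambda)}\,d\lambda.$$
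The mixing density is Lévy's, with Laplace transform $e^{-a\sqrt s}$ [Fel71, Sec. XIII.3]. So $\rho_a$ has generating function $e^{-a\sqrt{1-x}}$. In particular,
$$\rho_a*\rho_b=\rho_{a+b},\qquad\rho_a(0)=e^{-a},\qquad\rho_a(1)=\tfrac a2e^{-a}.$$
The integral shows that $\rho_a(n)/a$ decreases in $a$. For $a<b$ we also have $\rho_b(n)\ge\rho_a(n)\rho_{b-a}(0)$. Together these give
$$\frac ab\;\le\;\frac{\rho_a(n)}{\rho_b(n)}\;\le\;e^{b-a}\qquad\text{for }0<a\le b\text{ and all }n.\tag{21}$$

Let $w_d=Q_d^{\rho_{1/d}}/(1-e^{-1})$. Since $\rho_{1/d}(0)^d=e^{-1}$, this is a rule, and it is proper if $v$ is. Since $\rho_{1/d}(1)^d=e^{-1}(2d)^{-d}$, the dominance claim holds. The coefficients are computable, so uniform lower semicomputability is preserved.

Let $g$ have groups of sizes $d_1,\dots,d_k$, and put $r_i=kd_i/d$. The $r_i$ have mean 1. By (10), the coefficients of $V_{\mathbf n}$ in $gw_d$ and in $w_k$ have ratio
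$$R=\prod_{i=1}^k\frac{\rho_{r_i/k}(n_i)}{\rho_{1/k}(n_i)}.$$
We have $\sum_{r_i<1}(1-r_i)/k=\sum_{r_i>1}(r_i-1)/k\le1$, so (21) gives
$$e^{-1}\prod_{r_i<1}r_i\;\le\;R\;\le\;e\prod_{r_i>1}r_i.$$
By the inequality of arithmetic and geometric means, $\prod_ir_i\le1$. At most $k-1$ of the $r_i$ are below 1, and each is at least $k/d$. Therefore
$$\prod_{r_i>1}r_i\;\le\;\prod_{r_i<1}r_i^{-1}\;\le\;(d/k)^{k-1}.$$
Both $R$ and $1/R$ are thus at most $e(d/k)^{k-1}$, which proves (19). ∎
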